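# Two labels can stall regularized optimal transport: doubly exponential worst-case bounds for constant-stepsize splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst case of RDROT, the Douglas–Rachford solver of Lindbäck, Wang and Johansson, on group-lasso optimal transport. We construct problems with $N$ points, two labels, $O(\log N)$-bit data and a unique non-degenerate solution. On them, from the standard initialization and for every constant stepsize, the method needs $2^{2^{\Omega(N)}}$ iterations to identify the sparsity pattern or to come within a fixed distance of the optimal plan. At the default stepsize this also happens for squared Euclidean costs in the plane. We prove a matching upper bound for the accuracy of the plan, and show that the local linear rate can be doubly exponentially close to one. For points in $\mathbb R^3$, approximating the plan to constant accuracy is PosSLP-hard, and computing the optimal value to high accuracy is at least as hard as solving general sparse linear programs to high accuracy.

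## 1 Introduction

In domain adaptation, optimal transport (OT) matches labeled source points to unlabeled target points. A group-lasso penalty discourages a target from receiving mass from several classes [2]. The resulting problem is

$$
\min_{X\ge0}\ \langle C,X\rangle+\lambda\sum_{g}\|X_g\|\quad\text{subject to}\quad X\mathbf 1_n=p,\quad X^\top\mathbf 1_m=q, \tag{1}
$$

where a group $g$ consists of the entries of one column whose rows share a label. The application uses the optimal plan itself, so a good objective value is not enough.

Lindbäck, Wang and Johansson [1] solve (1) with a splitting method, RDROT, which extends the unregularized solver of [3]. Under a non-degeneracy assumption, they show that it finds the correct sparsity pattern after some finite number $K$ of iterations. They prove a subsequent linear rate for locally polyhedral regularizers, and report a similar rate for other regularizers in experiments. We ask how far these results can be made quantitative for the group lasso.

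### 1.1 Contributions

- With two labels, uniform marginals and a unique non-degenerate solution, $K$ can be doubly exponential in $m+n$ for every constant stepsize. The plan has constant error for that long. For stepsizes up to one, planar point clouds suffice (Theorems 1 and 2).
- For the accuracy of the plan, this is tight up to the constant in the top exponent (Theorem 3).
- Any extension of the local rate to the group lasso must allow a contraction factor $1-2^{-2^{\Omega(m+n)}}$, whichever constant stepsize is used (Theorem 4).
- In $\mathbb R^3$, we reduce PosSLP to approximating the plan and linear programming to computing the value. These reductions concern all algorithms (Theorems 5 and 6).

### 1.2 Related Work

The analysis in [1] rests on partial smoothness [4]. Lu and Yang [5] bound identification times in linear programming through a measure of near-degeneracy. Díaz et al. [7] cover more general convex programs, using a subregularity modulus and a stability radius. Ding, Lu and Yang [8] prove local linear rates for conic programs, and Kang and Yang [9] study regions where first-order conic solvers are slow. For unregularized OT, restarted PDHG has a polynomial local complexity and, for data on an inverse-polynomial grid, a polynomial global complexity [6]. We know of no earlier superpolynomial lower bound for RDROT on (1) with $O(\log(m+n))$-bit data.

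Several of our tools are borrowed. Repeated squaring in convex programs goes back to Khachiyan; see [10]. PosSLP is the problem of deciding whether a $\{+,-,\times\}$-circuit computes a positive integer [12]. Tarasov and Vyalyi [11] reduce it to comparing circuits of additions and squarings, and we reuse their multiplication identity. PosSLP-hardness of approximating a solution appears in [13], and arithmetic by smooth functions of tiny inputs in [14]. Theorem 6 is modeled on the corresponding result for two-commodity flow [15]. Our embedding in $\mathbb R^3$ uses cyclic polytopes [17]. The new ingredients are the realization of circuits in (1) and a symmetry argument that controls the actual iterates for all constant stepsizes.

### Notation

The norm $\|\cdot\|$ is Euclidean or Frobenius, while $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $[\cdot]_+$ are entrywise. The affine set of matrices with marginals $p,q$ is $\mathcal X$, with projection $P_{\mathcal X}$. The projection onto matrices with zero marginals is $P$. The range of $P^\perp=I-P$ consists of the *potential matrices* $(u_i-t_j)_{ij}$.

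## 2 Group-Lasso Optimal Transport

Let $f$ be the objective of (1), extended by $+\infty$ outside the nonnegative orthant. An *optimal pair* consists of $X^\star\in\mathcal X$ and a potential matrix $U^\star\in\partial f(X^\star)$.

**Definition 1.** A *two-label problem* is an instance of (1) with two labels and uniform marginals. It is *regular* if it has exactly one optimal pair and $U^\star\in\operatorname{relint}\partial f(X^\star)$.

Regular problems satisfy Assumption 1 of [1] for every stepsize.

### 2.1 The splitting iteration

With stepsize $\rho>0$, RDROT can be written as

$$
X_{k+1}=\operatorname{prox}_{\rho f}(Y_k),\qquad V_{k+1}=\frac{Y_k-X_{k+1}}{\rho},\qquad Y_{k+1}=T(Y_k)=P_{\mathcal X}X_{k+1}+\rho P^\perp V_{k+1}. \tag{2}
$$

Here $V_{k}\in\partial f(X_{k})$. The proximal map forms $Z=[Y-\rho C]_+$ and multiplies each $Z_g$ by $[1-\rho\lambda/\|Z_g\|]_+$. The fixed points are the matrices $Y^\star=X^\star+\rho U^\star$, and both $T$ and $I-T$ are nonexpansive.

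For any decomposition $Y=X+\rho V$, put $Y^+=P_{\mathcal X}X+\rho P^\perp V$. Orthogonality gives, for two such decompositions,

$$
\|Y^+-Y'^+\|^2=\|Y-Y'\|^2-2\rho\langle X-X',V-V'\rangle-\|P^\perp(X-X')\|^2-\rho^2\|P(V-V')\|^2, \tag{3}
$$

$$
\|Y^+-Y\|^2=\operatorname{dist}(X,\mathcal X)^2+\rho^2\|PV\|^2. \tag{4}
$$

We use two invariances. Adding a potential matrix $E$ to $C$ and $\rho E$ to $Y_0$ leaves every $X_k$ unchanged, so we may work with negative costs. Replacing $(p,q,Y_0,C,\lambda,\rho)$ by $(np,nq,nY_0,C/\lambda,1,n\lambda\rho)$ multiplies every $X_k$ by $n$. All constructions use these *scaled units*, in which $\lambda=1$, columns have mass $1$ and rows have mass $n/m$. The theorems are stated for total mass one.

### 2.2 Columns as gates

For a vector $a$, let $S(a)=\min\{t:\|[a-t\mathbf 1]_+\|\le1\}$. This function is convex and nondecreasing, and commutes with adding constants. Its gradient is $[a-S(a)\mathbf 1]_+$, normalized to have sum one.

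Given $u\in\mathbb R^m$, let $t_j(u)$ be the larger value of $S((u_i-C_{ij})_{i\in I})$ over the two label classes $I$. Define

$$
U_{ij}=u_i-t_j(u),\qquad W=U-C,\qquad \Phi(u)=\sum_jt_j(u)-\frac nm\sum_iu_i.
$$

Every group has $\|[W_g]_+\|\le1$, and we call it *tight* if equality holds. For $X\ge0$, put

$$
\operatorname{gap}_u(X)=f(X)-\langle U,X\rangle=\sum_g\big(\|X_g\|-\langle W_g,X_g\rangle\big).
$$

**Lemma 1.** *Each term of the gap is nonnegative. The gap vanishes if and only if $U\in\partial f(X)$, which holds if and only if*

$$
X_g=\theta_g[W_g]_+\ \text{ with }\theta_g\ge0,\quad\text{and }\theta_g=0\text{ unless $g$ is tight.} \tag{5}
$$

*The optimal value is $-\min\Phi$. A feasible $X$ has zero gap if and only if $X$ is optimal and $u$ minimizes $\Phi$.*

A *gate* is a function $G(u)=S((u_i+\omega_i)_i)$ of at most three rows with a common label. We need four kinds, where $|\gamma|\le1/10$:

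$$
\begin{aligned}
u_a+\gamma&=S(u_a+\gamma+1),& \mathrm{Sq}(u_a+\gamma,u_o)&=S(u_a+\gamma,\ u_o+1),\\
\mathrm{Av}(u_a,u_b)&=S(u_a+\tfrac35,\ u_b+\tfrac45),&\quad \mathrm{Av}_3(u_a,u_b,u_c)&=S(u_a+\tfrac23,\ u_b+\tfrac23,\ u_c+\tfrac13).
\end{aligned}
$$

The second gate nearly squares its input. For $0\le x\le1$, the value $\sigma(x)=\mathrm{Sq}(x,0)$ solves $(x-\sigma)^2+(1-\sigma)^2=1$. Hence, for $0<x\le1$,

$$
\sigma(x)=\frac{x^2}{1+x+\sqrt{1+2x-x^2}},\qquad \frac{x^2}{2+2x}\le\sigma(x)\le\frac{x^2}2,\qquad 0<\sigma'(x)\le x. \tag{6}
$$

Similarly, $\mathrm{Av}(x,0)=\frac x2+\frac7{10}-\big(\frac12-\frac14(x-\frac15)^2\big)^{1/2}$ for $|x|\le1/10$. Convexity and Taylor's theorem give

$$
0\le \mathrm{Av}(a,b)-\frac{3a+4b}7\le\frac{(a-b)^2}5. \tag{7}
$$

The left inequality always holds, and the right one holds for $|a-b|\le1/10$.

In a *network*, each column carries one gate, whose rows get costs $-\omega_i$. The column may also have a *head* $r$, a row of the opposite label with cost $-1$. We then write $r\leftarrow G$. These entries are the *links*, and all other costs are at least $1$. A *private column* of row $r$ has gate $u_r$ and no head.

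Define $\tilde\Phi$ like $\Phi$, with $t_j$ replaced by $\max\{G_j(u),u_r\}$, or by $G_j(u)$ if column $j$ has no head.

**Lemma 2.** *In a network, $\Phi\ge\tilde\Phi$ everywhere. Let $\|u\|_\infty\le1/10$.*

1. *We have $\Phi(u)=\tilde\Phi(u)$, and $W_{ij}\le-1/2$ off the links.*
2. *Suppose that $u_r\ge G(u)$ for every column $r\leftarrow G$. The matrices with unit column sums and zero gap are exactly the following matrices $X(\alpha)$. Column $j$ has $1-\alpha_j$ at its head and $\alpha_j\nabla G_j(u)$ on the rows of its gate. Here $\alpha_j\in[0,1]$, with $\alpha_j=1$ if there is no head and $\alpha_j=0$ if $u_r>G_j(u)$.*
3. *Suppose further that exactly one $X(\alpha)$ is feasible, that its support connects all rows and columns, and that it is positive on all links in tight groups. Then the problem is regular.*

Suppose the mass of row $r$ equals the number of columns it heads plus the number of its private columns. Its marginal constraint for $X(\alpha)$ then reads

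$$
\sum_{j\text{ headed by }r}\alpha_j=\sum_{j\text{ not private}}\alpha_j\,\partial_rG_j(u). \tag{8}
$$

This is the chain rule. The potentials evaluate a circuit, and the plan backpropagates through it.

## 3 Limits of DR-splitting for group-lasso OT

For $\|C\|_\infty=1$, the default stepsize in [1] is $\rho=2/(m+n)$. With uniform marginals, both initializations proposed there have the form $Y_0=\tau\mathbf 1\mathbf 1^\top$. The standard one has $\tau=1/(mn)$, and the one designed for the default stepsize has $\tau=\rho/2$. Let $K$ be the first index from which $X_k$ always has the support of $X^\star$. All proofs are in the appendix.

### 3.1 Identification and accuracy of the plan

**Theorem 1.** *For all large $d$ there is a regular two-label problem with $m=8d+7$, $n=2m$, $\lambda=1/3$, $\|C\|_\infty=1$ and $O(\log d)$-bit rational costs with the following property. For every constant stepsize $\rho>0$ and every $Y_0=\tau\mathbf 1\mathbf 1^\top$ with $0\le\tau\le\frac1{mn}+\frac\rho2$,*

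$$
K>2^{2^d}\qquad\text{and}\qquad\|X_k-X^\star\|_1\ge\frac1{25}\quad\text{for }1\le k\le2^{2^d}. \tag{9}
$$

**Theorem 2.** *For all large $d$ there is a regular two-label problem of the same size whose cost is the normalized squared Euclidean distance between points in $\mathbb R^2$, such that (9) holds for all $0<\rho\le1$ and $0\le\tau\le1$. The coordinates and $\lambda$ are $O(\log d)$-bit rationals.*

The construction has two mirror-image chains, each of which squares its input $d$ times. The chain with the larger output receives extra flow along a long path. The costs break the symmetry only at entries that the iterates hardly use. The iterates therefore stay almost symmetric, while the solution is far from symmetric.

The next result shows that the plan cannot converge substantially more slowly.

**Theorem 3.** *Consider (1) with $\lambda>0$ and any partition of the entries into groups. Suppose that $\lambda,\rho$ and the entries of $C,p,q,Y_0$ are rationals of at most $\beta$ bits. For an absolute constant $c_0$ and all $k\ge1$, the distance from $X_k$ to the set of optimal plans is at most*

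$$
2^{\beta\,2^{c_0(m+n)}}\,k^{-1/4}.
$$

Thus, over inputs with at most $N$ points and polynomially many bits, the worst-case number of iterations needed for $\ell_1$ error below $1/25$ is $2^{2^{\Theta(N)}}$.

### 3.2 Rate of local convergence

Starting arbitrarily close to the solution does not remove the difficulty.

**Theorem 4.** *For every $d\ge4$ there is a regular two-label problem with $m=n=4d+2$, $\lambda=1/3$ and costs from a fixed finite set, with the following property. For every $\rho>0$, each neighborhood of $Y^\star$ contains a point $Y_0\ne Y^\star$ with*

$$
\|Y_k-Y^\star\|\ge\big(1-k\,2^{-2^d}\big)\|Y_0-Y^\star\|\qquad\text{for all }k\ge0.
$$

*Moreover, $T$ is differentiable at $Y^\star$, and $T'(Y^\star)$ has spectral radius at least $1-2^{-2^d/n^2}$.*

### 3.3 Other algorithms

Call a two-label problem *spatial* if $\lambda=1$ and $C_{ij}=\|\mathbf x_i-\mathbf y_j\|^2$ for rational points in $\mathbb R^3$.

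**Theorem 5.** *Fix $0<\epsilon<1/2$. PosSLP reduces in polynomial time to each of the following tasks for spatial problems with $m=n$:*

1. *Compute a matrix within $\ell_1$ distance $1-\epsilon$ of an optimal plan.*
2. *Label the targets so that at least $(\frac12+\epsilon)n$ of them get a label from which they receive mass in some optimal plan.*

**Theorem 6.** *Let $A,b$ have integer entries of magnitude at most $B\ge2$, with $N$ nonzeros in total and no zero row or column in $A$. Let $0<\epsilon<1$. In time $N\operatorname{polylog}(NB/\epsilon)$ one can construct a spatial problem with $O(N\log B)$ points of $O(\log(NB/\epsilon))$ bits, and numbers $v$ and $\epsilon'=(\epsilon/NB)^{O(1)}$, such that:*

1. *If $Ax=b$ has a solution with $0\le x\le B$, the optimal value is at least $v+\epsilon'$.*
2. *If no $x\ge0$ has $\|Ax-b\|_\infty\le\epsilon$, the optimal value is at most $v-\epsilon'$.*

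Linear programs with bounded solutions reduce to this feasibility problem [15]. For polynomially bounded data, unregularized and quadratically regularized OT can be solved to high accuracy in time $(mn)^{1+o(1)}$ [16]. The same bound for the group lasso would solve polynomially bounded linear programs with $N$ nonzeros to high accuracy in time $N^{2+o(1)}$. We know of no such algorithm, and of no polynomial-time algorithm for PosSLP.

## 4 Conclusions

For the group lasso, neither finite identification nor local linear convergence of RDROT admits a singly exponential worst-case bound, even with two labels and a unique non-degenerate solution. The examples are designed for this purpose. They do not conflict with the experiments in [1] or with sublinear guarantees for the objective value. We leave open whether varying stepsizes can overcome Theorem 1, and whether Theorem 5 holds in the plane.

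## A Theoretical results

### A.1 Proof of Lemmas 1 and 2

*Lemma 1.* For $X\ge0$ we have $\langle W_g,X_g\rangle\le\|[W_g]_+\|\,\|X_g\|\le\|X_g\|$, and (5) describes the equality case. Since $f$ is sublinear, $\partial f(X)$ consists of the $U\in\partial f(0)$ with $\langle U,X\rangle=f(X)$. Here $\partial f(0)=\{U:\|[U_g-C_g]_+\|\le1\text{ for all }g\}$. For feasible $X$, the gap equals $f(X)+\Phi(u)$. An optimal pair exists because (1) minimizes a finite convex function over a polytope. The remaining claims follow. ∎

Sublinearity also gives, for $V\in\partial f(X)$ and $U\in\partial f(X')$,

$$
\langle X-X',V-U\rangle=f(X)-\langle U,X\rangle+f(X')-\langle V,X'\rangle\ge f(X)-\langle U,X\rangle. \tag{10}
$$

*Lemma 2.* Omitting coordinates cannot increase $S$, so $\Phi\ge\tilde\Phi$. Each gate vanishes when $u=0$ and $\gamma=0$. Hence $|G_j(u)|\le1/5$ for $\|u\|_\infty\le1/10$. At the level $t$ used in $\tilde\Phi$, a non-link therefore has $u_i-t-C_{ij}\le-1/2$ and contributes nothing to its group. This proves part 1. Part 2 follows from (5) and the formula for $\nabla S$.

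In part 3, Lemma 1 shows that the optimal plan is unique. On its support, any subgradient equals $C_{ij}+X_{ij}/\|X_g\|$. Connectedness then determines the potential matrix. Finally, $U\in\operatorname{relint}\partial f(X)$ means that $W_{ij}<0$ at the zero entries of nonzero groups, and that zero groups are not tight. Both conditions follow from part 1 and the hypothesis. ∎

### A.2 The stalling network

Let $d$ be large, and put

$$
\ell=4d+2,\qquad m=2\ell+3,\qquad n=2m,\qquad H=2^{2^d},\qquad \eta=\frac1{10n}.
$$

Let $\gamma_a=\eta/2$ and $\gamma_b=\eta/2+\Delta$, where $0<\Delta\le\eta/4$ is chosen later.

The rows are $o,a_1,\dots,a_\ell,b_1,\dots,b_\ell,c,c'$. Rows $o,c'$ and the even-indexed rows have label 1, and the others have label 2. Inside gates we write rows for their potentials. For each side $s\in\{a,b\}$, the columns are:

- the *floor column* $s_1\leftarrow o-\gamma_s$;
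- the columns $s_3\leftarrow\mathrm{Sq}(s_2+\eta,o)$ and $s_{2i+1}\leftarrow\mathrm{Sq}(s_{2i},o)$ for $2\le i\le d$;
- a column $s_{i+1}\leftarrow s_i$ for every row $s_{i+1}$ that is not yet a head;
- the column $c\leftarrow s_\ell$.

The $2d+1$ columns $s_{i+1}\leftarrow s_i$ with $i\ge2d+1$ form the *wire* of side $s$. We add $c'\leftarrow c$, a headless *terminal column* $\mathrm{Av}_3(a_\ell,b_\ell,c')$, and one private column for each row except $c$. This gives $2m$ columns. Each row has mass $2$, and (8) applies to all rows except $o$. The constraint for $o$ follows from the total mass.

**The solution.** Set $u_o=0$ and evaluate the gates in order, taking $u_c=\max\{u_{a_\ell},u_{b_\ell}\}$. Then $u_{s_\ell}=\sigma^{\circ d}(\eta-\gamma_s)$, so $u_{a_\ell}>u_{b_\ell}$. Thus $\alpha=0$ in the column $c\leftarrow b_\ell$, and (8) determines all other $\alpha_j$ in reverse order.

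Let $\pi$ be the gradient of the terminal gate. It is within $O(\eta^2)$ of $(\frac25,\frac25,\frac15)$. The columns $c'\leftarrow c$ and $c\leftarrow a_\ell$ have $\alpha=\pi_3$. The wires have $\alpha=\pi_1+\pi_3$ on side $a$ and $\alpha=\pi_2$ on side $b$. Passing backwards through a squaring gate multiplies $\alpha$ by a value of $\sigma'$ in $(0,1)$. All these $\alpha_j$ lie in $(0,1)$, so Lemma 2 shows that the problem is regular.

We will use two properties of $X^\star$. It is positive on all links except the entry of $b_\ell$ in $c\leftarrow b_\ell$. Also, corresponding links of the two wires differ by at least $0.19$.

**A symmetric approximate solution.** Define $\hat u$ by the same evaluation, but starting from $\hat u_o=\hat u_{a_1}=\hat u_{b_1}=0$. Its potential matrix satisfies $\|\hat U\|_\infty\le\eta^2/2$. Take $\alpha=1/10$ in both columns headed by $c$, and propagate (8) backwards. Both floor columns would need

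$$
\alpha=\delta:=\frac12\prod_{i=0}^{d-1}\sigma'(\sigma^{\circ i}(\eta))\le\frac12\eta^{2^d-1}.
$$

Give them $\alpha=0$ instead, and call the resulting matrix $\hat X$. Then $\hat U\in\partial f(\hat X)$ by Lemma 2. Changing four entries by $\delta$ makes $\hat X$ feasible. So (4) shows that $\hat Y=\hat X+\rho\hat U$ satisfies

$$
\|T(\hat Y)-\hat Y\|\le2\delta\le H^{-10}\qquad\text{for every }\rho>0. \tag{11}
$$

Let $\mu(X)$ be the sum of all non-head entries in the two floor columns. At $\hat u$, these columns have $W=1$ at the head, $W=1-\gamma_s$ at $o$, and $W\le-1/2$ elsewhere. The head and $o$ lie in different groups. Hence

$$
\operatorname{gap}_{\hat u}(X)\ge\tfrac\eta2\,\mu(X)\qquad(X\ge0). \tag{12}
$$

Let $\Pi$ exchange the two sides, in both rows and columns. We assume that $C-\Pi C$ is supported on the entries counted by $\mu$, and that $\|C-\Pi C\|_\infty\le5\Delta$. Put $\Theta_k=\|Y_k-\Pi Y_k\|^2$.

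**Lemma 3.** *Let $R\ge\|Y_0-\hat Y\|+1$. For $k\le H^{10}$ we have $\|Y_k-\hat Y\|\le R$ and*

$$
\sum_{i=1}^k\Big(2\rho\operatorname{gap}_{\hat u}(X_i)+\|P^\perp(X_i-\hat X)\|^2\Big)\le R^2, \tag{13}
$$

$$
\Theta_k\le\Theta_0+20\rho\Delta\sum_{i=1}^k\mu(X_i)\le\Theta_0+\frac{20\Delta R^2}\eta. \tag{14}
$$

*Proof.* Write $D_i=\|Y_i-\hat Y\|$ and $e=H^{-10}$. Nonexpansiveness and (11) give $D_i\le D_0+ie\le R$. By (3) and (10), the $i$th summand of (13) is at most

$$
D_{i-1}^2-\|Y_i-T(\hat Y)\|^2\le D_{i-1}^2-D_i^2+2eD_{i-1}+e^2.
$$

These bounds sum to at most $(D_0+ke)^2\le R^2$.

The function $f-\langle C,\cdot\rangle$ is $\Pi$-invariant. Monotonicity of its subdifferential gives

$$
\langle X_i-\Pi X_i,V_i-\Pi V_i\rangle\ge\langle X_i-\Pi X_i,C-\Pi C\rangle=2\langle X_i,C-\Pi C\rangle\ge-10\Delta\,\mu(X_i).
$$

Since $\Pi$ commutes with the projections, (3) applied to $(X_i,V_i)$ and $(\Pi X_i,\Pi V_i)$ yields $\Theta_i\le\Theta_{i-1}+20\rho\Delta\mu(X_i)$. Summing and using (12) and (13) proves (14). ∎

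**Lemma 4.** *Suppose that $\Theta_k\le10^{-4}$ for all $k\le H^{10}$. Then $\|X_k-X^\star\|_1\ge n/25$ for $1\le k\le H^{10}$. If also $\rho\ge H^{-3}$ and $R\le H$, then $K>H$.*

*Proof.* The proximal map is nonexpansive and acts column by column. Outside the floor columns we have $C=\Pi C$, so there each entry of $X_k$ is within $0.01$ of its mirror image. Each of the $2(2d+1)$ mirror pairs of wire links contributes at least $0.18$ to the error. The total is at least $0.36(2d+1)\ge n/25$.

For the second claim, some $k\in(H,H^{10}]$ has a summand of at most $2H^{-8}$ in (13). At this $k$, the gap and all marginal errors are $o(1)$ as $d\to\infty$. Suppose $X_k$ had the support of $X^\star$. The entry of $b_\ell$ in $c\leftarrow b_\ell$ would vanish, so its mirror entry $x$ would be at most $0.01$.

Up to $o(1)$, row $c$ then sends $1-x$ and $1$ to the columns it heads, and $x$ to $c'\leftarrow c$. Row $c'$ sends $1-x$ to that column, $1$ to its private column, and $x$ to the terminal column. The terminal entries $x_1,x_2,x_3$ thus have sum $1+o(1)$, with $x_3\le0.01+o(1)$. Their contribution to the gap is

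$$
\|(x_1,x_2,x_3)\|-\frac{2x_1+2x_2+x_3}3\ge\Big(\frac1{\sqrt2}-\frac23\Big)(x_1+x_2)-\frac{x_3}3>0.03.
$$

This is a contradiction. ∎

Very small stepsizes need a separate argument, which we state for nonnegative costs.

**Lemma 5.** *Let $C\ge0$ have entries at most $n^{O(1)}$, let $Y_0\ge0$ be constant, and let $\rho\le H^{-3}$. Then every entry of $X_{H+1}$ is positive.*

*Proof.* If $Y_k\ge0$, the proximal formula gives $0\le V_{k+1}\le C+\mathbf 1\mathbf 1^\top$, so $\|V_{k+1}\|\le H$. By (2),

$$
Y_{k+1}=P_{\mathcal X}Y_k+\rho(P^\perp-P)V_{k+1}.
$$

Also $P_{\mathcal X}Y_0=\mathbf 1\mathbf 1^\top/m$. By induction, $\|Y_k-\mathbf 1\mathbf 1^\top/m\|\le kH^{-2}$ and $Y_k\ge0$ for $1\le k\le H$. Every entry of $X_{H+1}$ is therefore at least $1/m-H^{-1}-H^{-2}>0$. ∎

### A.3 Proof of Theorems 1 and 2

In both proofs, Lemma 5 gives $K>H$ when the scaled stepsize is at most $H^{-3}$.

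*Theorem 1.* Give all non-links cost $1$, and take $\Delta=10^{-6}\eta^2$. The assumption on $C-\Pi C$ holds. Adding $2$ to all costs and dividing the objective by $3$ gives the stated problem. In scaled units, and with the network costs, the start is a constant matrix of level at most $1/m-\rho/2$.

If $Y_k$ is constant with level at most $-\rho\eta^2/2$, then $Y_k\le\rho\hat U$. In that case $X_{k+1}=0$ and $Y_{k+1}=Y_k+\mathbf 1\mathbf 1^\top/m$. These iterates have error $n$, so we may restart the count when the level first exceeds $-\rho\eta^2/2$. The level is then at most $1/m$. Since $\|\hat X\|\le\sqrt n$, we obtain

$$
\Theta_0=0,\qquad\|Y_0-\hat Y\|+1\le2\sqrt n+\rho\eta^2n.
$$

If $\rho\eta^2\sqrt n\le1$, take $R=3\sqrt n$. Then (14) gives $\Theta_k\le10^{-4}$, and Lemma 4 applies.

Otherwise take $R=3\rho\eta^2n<\rho\eta/2$. For $k\le H^{10}$, the group of $o$ in either floor column satisfies

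$$
\|[(Y_k-\rho C)_g]_+\|\le\rho(1-\eta/2)+R<\rho.
$$

Every non-link satisfies $(Y_k-\rho C)_{ij}\le-\rho/2+R<0$. Hence $\mu(X_k)=0$ for $1\le k\le H^{10}$. Since $\mu(X^\star)>0$, the support is wrong throughout this period. The first inequality in (14) gives $\Theta_k=0$, so Lemma 4 supplies the error bound. ∎

*Theorem 2.* We first record how to recognize a squared Euclidean cost. If

$$
C_{ij}=\kappa\zeta_i-2\langle\mathbf x_i,\mathbf y_j\rangle-\nu_j, \tag{15}
$$

then $\|\mathbf x_i-\mathbf y_j\|^2=C_{ij}+E_{ij}$, where $E_{ij}=(\|\mathbf x_i\|^2-\kappa\zeta_i)+(\|\mathbf y_j\|^2+\nu_j)$ is a potential matrix. It therefore suffices to write each column as $\kappa\zeta_i$ plus an affine function of $\mathbf x_i$.

With $k=\ell+1-i$, place $b_i$ at $(k,k^2)$ and $a_i$ at $(-k,k^2)$, all with height $\zeta=0$. Place $o,c',c$ at $(0,2),(0,0),(0,-1)$, with heights $-1,2,5$. Consider the following affine functions of $(\xi_1,\xi_2)$:

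$$
A_k=\frac{(2k+1)\xi_1-k(k+1)-\xi_2}{k(k+1)+2}\quad(1\le k<\ell),\qquad 2-2\xi_2,\qquad 2+\xi_1-3\xi_2.
$$

They agree with the heights on the triangles $\{o,b_{\ell-k},b_{\ell-k+1}\}$, $\{a_\ell,b_\ell,c'\}$ and $\{b_\ell,c',c\}$, respectively. Substitution shows that each lies at least $\ell^{-2}$ below the height of every other point. For example, the numerator of $A_k$ at $(j,j^2)$ is $-(j-k)(j-k-1)$.

The links of any column lie in one of these triangles or its mirror image. Let $A$ be the corresponding affine function. Let $L$ be the affine function that takes the prescribed costs on the links and the value $1$ on the other vertices of the triangle. Define the column by

$$
C_{ij}=\kappa\big(\zeta_i-A(\mathbf x_i)\big)+L(\mathbf x_i).
$$

For an integer $\kappa=n^{O(1)}$ independent of $\Delta$, all non-links have cost at least $1$. Make mirror choices on the two sides, and average each column fixed by $\Pi$ with its mirror image. The result is a network cost of the form (15).

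Only the floor columns break the symmetry. Up to reflection and sign, their difference is $\Delta A_{\ell-1}$. This vanishes at the head and has magnitude at most $5\Delta$ at all rows. So the assumption on $C-\Pi C$ holds. Moreover, $\|E\|\le n^{O(1)}$ and $\|E-\Pi E\|\le\Delta n^{O(1)}$, uniformly in $\Delta$.

Use the squared Euclidean costs $C+E$, and divide the objective by the largest of them. A stepsize $\rho\le1$ and a level $\tau\le1$ become at most $n$ in scaled units. Passing to the network costs subtracts $\rho E$ from $Y_0$. We may therefore take $R=n^{O(1)}$, and $\Theta_0\le\Delta^2n^{O(1)}$. If $\Delta$ is a sufficiently small fixed power of $1/n$, then (14) gives $\Theta_k\le10^{-4}$. Lemma 4 completes the proof. ∎

### A.4 Proof of Theorem 3

Put $N=m+n$. Characterization (5) holds for general groups and marginals, where tightness now means $\|[W_g]_+\|=\lambda$. We use three standard facts.

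- A solvable system of equations and inequalities of degree at most two, in $r$ real variables with $b$-bit integer coefficients, has a solution in a number field of degree $2^{O(r)}$ whose coordinates have logarithmic height $b2^{O(r)}$. This follows from the bounds on algebraic sample points in [18]; see also [19, Section 2].
- A nonzero algebraic number $z$ satisfies $|\log|z||\le\deg(z)\operatorname{ht}(z)$. For an integer polynomial $Q$, we have $\operatorname{ht}(Q(z_1,\dots,z_r))\le\log\|Q\|_1+\deg(Q)\sum_i\operatorname{ht}(z_i)$ [20].
- If $\{\theta\ge0:M\theta=b\}$ is nonempty, every $\theta\ge0$ is within $\ell_\infty$ distance $\chi\|M\theta-b\|_1$ of it. Here $\chi$ is the largest absolute ratio of two nonzero minors of $(M\mid I)$. This is Hoffman's bound; see [21, Lemma 3.5].

Take an optimal pair. By Carathéodory's theorem, we may assume that at most $N$ of the multipliers $\theta_g$ in (5) are nonzero. Fix their indices and the sign pattern of $W$. The optimality conditions then form a quadratic system in at most $2N$ variables, namely the potentials and these multipliers. Its coefficients have $\beta N^{O(1)}$ bits after clearing denominators.

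Choose a solution as in the first fact. It gives an optimal pair $(X^\star,U^\star)$, and we put $W=U^\star-C$. Let $\mathcal K$ be the cone defined by (5), so that the optimal set is $\mathcal K\cap\mathcal X$. Let $M$ map the multipliers of the tight groups to the marginals.

By the second fact, there is $\Gamma=2^{\beta2^{O(N)}}$ such that all nonzero entries of $W$, numbers $\lambda^2-\|[W_g]_+\|^2$ and minors of $(M\mid I)$ have magnitude in $[1/\Gamma,\Gamma]$. We enlarge $\Gamma$ so that it also bounds $N$, $\lambda^{\pm1}$, $\rho^{\pm1}$ and $1+R$, where $R=\|Y_0-Y^\star\|$.

Let $X\ge0$ with $\|X\|\le\Gamma$, and put $e_g=\lambda\|X_g\|-\langle W_g,X_g\rangle$. A non-tight group satisfies $e_g\ge\|X_g\|/(2\lambda\Gamma)$. For a tight group, the unit vector $w=[W_g]_+/\lambda$ satisfies

$$
\big\|X_g-\|X_g\|w\big\|^2=2\|X_g\|\big(\|X_g\|-\langle w,X_g\rangle\big)\le2\Gamma e_g/\lambda.
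$$

Thus $\operatorname{dist}(X,\mathcal K)^2\le\Gamma^{O(1)}\sum_ge_g$. Applying the third fact at the nearest point of $\mathcal K$ gives

$$
\operatorname{dist}(X,\mathcal K\cap\mathcal X)\le\Gamma^{O(1)}\Big(\sqrt{f(X)-\langle U^\star,X\rangle}+\operatorname{dist}(X,\mathcal X)\Big). \tag{16}
$$

The steps $r_k=\|Y_k-Y_{k-1}\|$ are nonincreasing, and (3) and (4) give $\sum_kr_k^2\le R^2$. Hence $\operatorname{dist}(X_k,\mathcal X)\le r_k\le R/\sqrt k$. Splitting the inner product in (10) along $P$ and $P^\perp$ and using Cauchy–Schwarz gives

$$
f(X_k)-\langle U^\star,X_k\rangle\le\langle X_k-X^\star,V_k-U^\star\rangle\le\frac{\|Y_k-Y^\star\|\,r_k}\rho\le\frac{R^2}{\rho\sqrt k}.
$$

Since $\|X_k\|\le1+R$, inequality (16) proves the theorem. ∎

### A.5 Proof of Theorem 4

Let $\eta=1/20$, and take two rows $o,o'$ of label 1. For each ordering $(s,s')$ of these two rows, add rows $s_1,\dots,s_{2d}$ with alternating labels and the columns

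$$
s_1\leftarrow\mathrm{Sq}(s'+\eta,s),\qquad s_{2i}\leftarrow s_{2i-1}\quad(1\le i\le d),\qquad s_{2i+1}\leftarrow\mathrm{Sq}(s_{2i},s)\quad(1\le i<d).
$$

End each chain with a headless terminal column $\mathrm{Av}(s_{2d},s)$. Then $m=n=4d+2$. Give non-links cost $1$. As before, adding $2$ and dividing by $3$ gives the stated normalization.

For small $z$, set $u_o=0$ and $u_{o'}=z$, evaluate the gates, and solve (8) backwards. This gives $X(z)$ and a potential matrix $U(z)\in\partial f(X(z))$. Put $F(x)=\mathrm{Av}(\sigma^{\circ d}(x),0)$. The terminal values sum to $F(\eta+z)+z+F(\eta-z)$. By the chain rule, row $o'$ has sum

$$
1+F'(\eta+z)-F'(\eta-z).
$$

Row $o$ has the opposite error, and all other marginals are correct. At $z=0$ the plan is feasible and positive on every link. Lemma 2 shows that the problem is regular.

*A slow direction for large stepsizes.* The explicit formulas show that $\sigma$ and $\mathrm{Av}(\cdot,0)$ are analytic on the complex disc $|x|\le1/10$. There, $|\sigma(x)|\le|x|^2$ and $|\mathrm{Av}(x,0)|\le|x|$. So $|F|\le10^{-2^d}$ on the disc, and Cauchy's estimate gives $|F''(\eta)|\le800\cdot10^{-2^d}$.

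Let $Y=X(z)+\rho U(z)$. By (4), $\|T(Y)-Y\|\le2\sqrt2|F''(\eta)z|+o(z)$. Monotonicity of $\partial f$ gives $\|Y-Y^\star\|\ge\rho\|U(z)-U^\star\|\ge\rho|z|/\sqrt2$. Therefore

$$
\frac{\|T(Y)-Y\|}{\|Y-Y^\star\|}\le\frac{3200\cdot10^{-2^d}}\rho+o(1)\qquad(z\to0).
$$

*A slow direction for small stepsizes.* In one chain, the rows $s,s_{2d},s_{2d-1}$ and the last three columns form a six-cycle of links. Let $D$ have alternating entries $\pm1$ on this cycle. Then $X^\star+zD$ is feasible and has the same support for small $z$.

Only two groups change direction. They are the gate groups of the terminal column and of the last squaring column, whose norms are at least $1/\sqrt2$ and $3/(7\sqrt2)$. The derivative of $x\mapsto x/\|x\|$ has norm at most $1/\|x\|$. Hence some $V\in\partial f(X^\star+zD)$ satisfies $\|V-U^\star\|\le4|z|$ for small $z$. For $Y=X^\star+zD+\rho V$, the same ratio is at most $4\rho/\sqrt6<2\rho$.

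The smaller of the two bounds is at most $80\cdot10^{-2^{d-1}}+o(1)$, which is below $2^{-2^d}$ for $d\ge4$ and small $z$. Step lengths are nonincreasing, so the triangle inequality proves the first claim.

At $Y^\star$, no group lies at the shrinkage threshold, and no entry of $Y^\star-\rho C$ vanishes in a nonzero group. Thus $T$ is differentiable there. All $n^2$ singular values of $I-T'(Y^\star)$ are at most $1$, and we have shown that one is at most $2^{-2^d}$. Taking the determinant gives an eigenvalue of magnitude at most $2^{-2^d/n^2}$. ∎

### A.6 Proof of Theorems 5 and 6

**Embedding in $\mathbb R^3$.** Suppose a network does not use $\mathrm{Av}_3$, and that the rows of each two-input gate are numbered consecutively. For column $j$, choose the polynomial

$$
Q_j(t)=(t-k)^4,\qquad (t-k)^2(t-l)^2\qquad\text{or}\qquad(t-k)(t-k-1)(t-l)^2
$$

that vanishes exactly at its links. It is at least $1$ at every other integer. Let $L_j$ be the Lagrange interpolant of the link costs. It has degree at most two and magnitude at most $4m^2$ on $[1,m]$. Then $C_{ij}=5m^2Q_j(i)+L_j(i)$ is a network cost. It has the form (15) with $\mathbf x_i=(i,i^2,i^3)$ and $\zeta_i=i^4$.

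We obtain a spatial problem with the same optimal plans and a known shift in value. Each point is computed with $O(1)$ arithmetic operations.

*Theorem 5.* Replace the output $z$ of the given circuit by $2z-1$, so that it is nonzero. We convert the circuit into $D$ layers with inputs $0$ and $1$. Each layer consists only of additions or only of squarings, and $D$ is linear in the circuit size.

Represent each value $z$ computed so far by nonnegative integers with $z^+-z^-=\kappa z$, for a common $\kappa>0$. An addition or subtraction takes one layer, in which all other values have zero added to them. A multiplication takes three layers, by the identity

$$
2(x^+-x^-)(y^+-y^-)=(x^++y^+)^2+(x^-+y^-)^2-(x^++y^-)^2-(x^-+y^+)^2.
$$

In those layers we multiply all other values by the represented value $1$, so the common factor becomes $2\kappa^2$. It remains to compare two distinct integers $Z^+,Z^-\in[0,2^{2^D}]$.

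Start a network with a row $o$ of value $0$. Generate $\delta=\sigma^{\circ D}(1/10)\le10^{-2^D}$ and use it as the input $1$. Simulate squaring by $\mathrm{Sq}(x,o)$, and addition by $\mathrm{Av}(\mathrm{Av}(o,x),\mathrm{Av}(y,o))$. Feed every two-input gate with fresh copies of its inputs, using one or two copy columns to obtain the required labels. The embedding then applies, and every row except $o$ heads exactly one column.

All simulated values lie in $[0,\delta]$. By (6) and (7), the two operations return $x^2/2$ and $12(x+y)/49$ up to factors in $[e^{-2\delta},e^{2\delta}]$. By induction, the values in layer $i$ are a common positive multiple of the true integers, up to factors $\exp(\pm(2^{i+1}-2)\delta)$. Zeros are simulated exactly. If both outputs are positive, then

$$
|\log(Z^+/Z^-)|\ge2^{-2^D}>2^{D+2}\delta.
$$

So in all cases the simulated outputs $v^+,v^-$ are ordered like $Z^+,Z^-$.

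Copy the outputs to rows $r_0,r_\ell$ of equal label. Join them by new rows $r_1,\dots,r_{\ell-1}$ with alternating labels and columns $r_i\leftarrow r_{i-1}$ for $1\le i\le\ell$. Now $m=n$. Choose $\ell$ even and large enough that $\ell>(1-\epsilon)n$.

Let $\Psi(u)=\sum[G(u)-u_r]_+$, summed over the columns $r\leftarrow G$ outside this path. Then

$$
\tilde\Phi(u)=\Psi(u)+\sum_{i=1}^\ell\max\{u_{r_{i-1}},u_{r_i}\}-\sum_{i=1}^{\ell-1}u_{r_i}-u_o\ge\Psi(u)+\max\{u_{r_0},u_{r_\ell}\}-u_o.
$$

Gates are monotone and commute with adding constants. Induction along the circuit therefore gives $u_{r_0}\ge u_o+v^+-\Psi(u)$, and likewise for $r_\ell$ and $v^-$. Hence $\tilde\Phi\ge\max\{v^+,v^-\}$. Equality holds at the evaluated circuit, with linear interpolation along the path. By Lemma 2, this point minimizes $\Phi$.

At this point each path column has exactly one tight group. If $v^+>v^-$, every optimal plan supplies the $i$th path column entirely from $r_{i-1}$. Otherwise every optimal plan supplies it entirely from $r_i$. With total mass one, these two patterns have $\ell_1$ distance $2\ell/n>2(1-\epsilon)$, so task 1 distinguishes them. They also give opposite labels to every path column. A solution of task 2 is correct on more than half of those columns, so a majority vote distinguishes them as well. ∎

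*Theorem 6.* We may take $\epsilon$ to be a power of two. We first rewrite $Ax=b$, $x\ge0$ using a reference variable $w_0=0$ and constraints of two types:

$$
\text{(I)}\quad w_r\ge w_a+\gamma,\quad\gamma\in\{0,\pm1\},\qquad\qquad\text{(II)}\quad w_r=L(w_a,w_b):=\frac{3w_a+4w_b}7.
$$

Type (I) expresses equalities, nonnegativity and the constant $1$. Since $L(L(0,x),L(y,0))=12(x+y)/49$, the relation $x+y=z+0$ takes $O(1)$ constraints. Generate the binary multiples of $1$ and of each $x_i$ by doubling. Then write each equation as an equality between two sums of these multiples.

Next replace each variable by a path of equal copies with alternating labels. Give each occurrence its own copy, choosing the labels so that the inputs of a constraint share a label and its head $r$ has the other one. The inputs of each type (II) constraint can then be numbered consecutively.

This produces $N'=O(N\log B)$ constraints. There is an integer $\Lambda=(NB)^{O(1)}$ with the following properties.

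- A solution $0\le x\le B$ extends to a solution with $\|w\|_\infty\le\Lambda$.
- Any $w$ with total violation $\nu$ yields an $x\ge0$ with $\|Ax-b\|_\infty\le\Lambda\nu$.

For the second property, subtract one copy of $w_0$ from all variables. Copies then differ by at most $\nu$, and each addition has error $O(\nu)$. Doubling amplifies errors by $O(B)$, and each equation has $O(N\log B)$ terms. Replacing $x$ by $[x]_+$ adds an error $O(NB\nu)$.

Put $\delta=\epsilon/(48N'\Lambda^3)$, and use one row per variable. For a constraint of type (I), add the column $r\leftarrow u_a+\delta\gamma$ and charge one unit of mass to $r$. For type (II), add fourteen columns $r\leftarrow\mathrm{Av}(u_a,u_b)$ and charge $3,4,7$ units to $a,b,r$. No row is charged more than $9$. Add private columns, each charged to its row, until every charge equals $9$. The marginals are then uniform, with $n=9m$.

Private columns contribute zero to $\tilde\Phi$. A type (I) constraint contributes $[u_a+\delta\gamma-u_r]_+$. By (7), a type (II) constraint contributes

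$$
14\max\{\mathrm{Av},u_r\}-7u_r-7L=7|\mathrm{Av}-u_r|+7(\mathrm{Av}-L)\ge7|L-u_r|,
$$

where $\mathrm{Av}$ and $L$ are evaluated at $(u_a,u_b)$. So $\Phi(u)$ is at least $\delta$ times the total violation of $u/\delta$.

Let $\epsilon_0=\delta\epsilon/(4\Lambda)$. In case 2 it follows that $\min\Phi\ge4\epsilon_0$. In case 1, Lemma 2 and (7) give

$$
\min\Phi\le\Phi(\delta w)\le12N'\Lambda^2\delta^2=\epsilon_0.
$$

After embedding in $\mathbb R^3$, the optimal value is $v_0-\min\Phi/n$ for a known shift $v_0$. Take $\epsilon'=\epsilon_0/n$, and let $v$ approximate $v_0-5\epsilon'/2$ to within $\epsilon'/2$. Both assertions follow. ∎
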